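# Sharp Thresholds for Cycles in Survival Model Comparison Without Target Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital that lacks mature outcomes can compare two survival predictors by bounding their Brier-risk difference, assuming that the log-odds of survival given the two predictions shift by at most γ between a source population and its own. This assumption changes whenever the pair of predictors changes. We ask what happens when the comparison is used repeatedly, and answer at the population level, for arbitrary measurable predictors and atomless, mutually absolutely continuous covariate laws. There is a sharp threshold $\gamma_c$, which is positive whenever the covariates are prognostic and differently distributed in the two populations. At or above it, every certified update lowers the Brier risk under one common outcome law. Below it, three source-calibrated predictors can each be certified superior to the next, and every pattern of pairwise verdicts occurs. We characterize exactly which predictors can be reached by a chain of certified updates. If $\gamma<\min(\gamma_c,\log 3)$, a predictor that admits one certified update can be turned into any predictor at all. We determine $\gamma_c$ within an optimal factor of two from a closed-form expression, and find the exact worst-case tolerance to case-mix differences. For survival probabilities between 0.1 and 0.9 and $\gamma=0.2$, cycles become possible once the covariate density ratio varies by a factor of about 1.41. Standardizing to the target case mix removes all cycles.

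## 1. Introduction

A hospital that adopts a prognostic model will later be offered a replacement, and then another. If local survival outcomes are still immature, each decision must rest on outcomes from elsewhere. Choi, Kim and Kim (2026) developed a procedure for one such decision. They condition on the pair of predictions, bound the source-to-target shift in the conditional log-odds of survival by γ, and derive the sharp identified set for the Brier-risk contrast. At the population level, the candidate is superior when this set lies below zero.

Conditioning on the two predictions makes their analysis low-dimensional, in contrast to the covariate-level sensitivity analysis of Steingrimsson et al. (2024). Choi et al. point out that transportability given all covariates does not imply transportability given the predictions. Tasche (2022) proved that a summary inherits exact covariate shift for every absolutely continuous target if and only if it is sufficient for the outcome. These results concern one summary at a time. Repeated model approval was studied by Feng, Emerson and Simon (2021), who traced gradual deterioration, or bio-creep, to noninferiority margins and repeated testing. Lopez and Gutman (2017) discuss intransitive treatment comparisons that arise when different pairs are matched to different populations.

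Here the target population is fixed, every update must be strictly superior, and there is no sampling error. One might therefore expect that successive updates cannot return to their starting point. However, each comparison uses its own sensitivity model, and these models may contradict one another. We ask when this happens and how far a sequence of certified updates can then go.

The paper makes three contributions. First, we prove that cycles are absent exactly when one target outcome law satisfies all the pairwise sensitivity models, and that otherwise cycles occur even among source-calibrated predictors. Second, we determine the transitive closure of certified superiority at every γ. Third, we locate the threshold between the two regimes using only source outcomes and target covariates. Thus, although γ cannot be learned for a single comparison, a value intended for all comparisons has a sharp identified lower bound.

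Several ingredients are classical. Our duality lemma is a form of the sure-loss and natural-extension duality for lower previsions (Walley, 1991). We also use the threshold representation of the Brier score (Schervish, 1989; Ehm et al., 2016) and a known bounding factor for confounding (Yanagawa, 1984; Lee, 2011). The conclusions below the threshold parallel those of McGarvey (1953) and McKelvey (1976) for majority voting. The main work is to realize the dual solutions by actual predictors, whose values determine both the loss and the conditioning.

## 2. Methods

### 2.1. Setting and certified updates

Let $Y$ indicate survival beyond a fixed horizon, and let $P_S$ and $P_T$ be the source and target laws of the covariates $X$. Write $m(x)=P_S(Y=1\mid X=x)$. We treat $m$ as known; it is identified from censored source data under conditionally independent censoring and censoring positivity. Throughout we assume:

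- **(A1)** $P_S$ is atomless, as when one covariate is continuous.
- **(A2)** $P_T$ has a density $r$ with respect to $P_S$, with $0<r<\infty$.
- **(A3)** $0<m<1$.

A *predictor* is a measurable function of $X$ with values in $(0,1)$. A predictor $p$ is *calibrated* if $E_S(Y\mid p)=p$. A target *outcome law* is a measurable function $s(x)\in[0,1]$ giving the probability of survival. Under $s$, replacing $p$ by $q$ changes the target Brier risk by
$$\Delta_s(p,q)=E_T\{(q-p)(p+q-2s)\}.$$

Fix $\gamma\ge0$, and put $\Gamma=e^\gamma$ and $g_\pm(u)=\operatorname{expit}(\operatorname{logit}u\pm\gamma)$. As in the principal analyses of Choi et al., the deployment summary is $Z=(p,q)$. With $m_Z=E_S(m\mid Z)$, their sensitivity model is
$$g_-(m_Z)\le E_T(s\mid Z)\le g_+(m_Z).\tag{1}$$
By their Theorem 1, the largest contrast allowed by (1) is
$$U_\gamma(p,q)=E_T\,\psi(p,q,m_Z),\qquad \psi(x,y,\mu)=\max_{g_-(\mu)\le\sigma\le g_+(\mu)}(y-x)(x+y-2\sigma).$$

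We write $p\to q$, and call this a *certified update*, when $U_\gamma(p,q)<0$. A *chain* is a finite, nonempty sequence of successive certified updates. A *cycle* is a chain that ends where it began. Since $U_\gamma(p,q)+U_\gamma(q,p)\ge0$, a cycle has at least three updates.

### 2.2. Common outcome laws

For a non-null set $A$, let $m_A=E_S(m\mid A)$. Define $\mathcal C_\gamma$ as the set of outcome laws $s$ satisfying
$$g_-(m_A)\le E_T(s\mid A)\le g_+(m_A)\quad\text{for every non-null }A.\tag{2}$$
We call these *common laws*.

**Proposition 1 (Common laws).** For an outcome law $s$, the following are equivalent:

1. $s\in\mathcal C_\gamma$.
2. $s$ satisfies (1) for every pair of predictors.
3. $\Delta_s(p,q)<0$ whenever $p\to q$.

Moreover, if $\gamma_c=\inf\{\gamma:\mathcal C_\gamma\ne\varnothing\}\in[0,\infty]$, then $\mathcal C_\gamma$ is nonempty exactly when $\gamma\ge\gamma_c$.

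The proof is in Appendix A.1. The threshold $\gamma_c$ depends only on the source law and the target covariate law. The assumption that one γ is valid for all pairs is therefore refutable without target outcomes, and it is refuted precisely when $\gamma<\gamma_c$.

### 2.3. A sharp dichotomy

**Theorem 1 (Cycles).** If $\gamma\ge\gamma_c$, there is no cycle. If $\gamma<\gamma_c$, all of the following hold.

(a) Three calibrated, finite-valued predictors form a cycle.

(b) Let $p$ and $q$ be any calibrated, finite-valued predictors, and let $\varepsilon\in(0,1)$. There is a chain of calibrated predictors whose first member equals $p$, and whose last member equals $q$, outside a set of source and target probability $\varepsilon$.

(c) For every $K$ and every orientation of the complete graph on $\{1,\dots,K\}$, there are predictors $q_1,\dots,q_K$ such that $q_i\to q_j$ exactly when the edge points from $i$ to $j$.

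In (b), one may take $p$ close to the true source risk function $m$ and $q$ constant. Certified updates then remove almost all prognostic information while preserving exact source calibration at every step. The proof is in Appendix A.2.

### 2.4. Where chains of updates can lead

Define
$$D_\gamma(p,q)=2\int_0^1\ \sup_{s\in\mathcal C_\gamma}E_T\big[\{\mathbf 1(q>t)-\mathbf 1(p>t)\}(t-s)\big]\,dt,$$
with $\sup\varnothing=-\infty$. For fixed $s$, the expectation is the change in loss for a decision made at threshold $t$, and twice its integral is $\Delta_s(p,q)$. In $D_\gamma$, the least favorable common law is chosen separately at each threshold.

**Theorem 2 (Reachable predictors).** For every $\gamma\ge0$, a chain from $p$ to $q$ exists if and only if all three of the following conditions hold:

(i) With positive probability, $|\operatorname{logit}p-\operatorname{logit}m|>\gamma$.

(ii) With positive probability, $q<2g_-(m)$ or $q>2g_+(m)-1$.

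(iii) $D_\gamma(p,q)<0$.

Condition (i) holds exactly when some certified update starts at $p$. Condition (ii) holds exactly when some certified update ends at $q$.

The proof is in Appendix A.3. Condition (ii) is automatic for $\gamma<\log3$, because then $g_+-g_-\le\tanh(\gamma/2)<1/2$. Condition (iii) is automatic for $\gamma<\gamma_c$. This gives the following.

**Corollary 1 (Unrestricted drift).** Suppose $\gamma<\min(\gamma_c,\log3)$. If $p$ admits a certified update, then there is a chain from $p$ to every predictor, including $p$ itself.

The chain could end, for example, at the predictor that gives every patient a survival probability of 0.001.

### 2.5. Locating the threshold

For $R,\Theta>0$, let
$$B(R,\Theta)=\left(\frac{\sqrt{R\Theta}+1}{\sqrt R+\sqrt\Theta}\right)^2.$$
This is the bounding factor mentioned in Section 1. Let $\Sigma\subset\mathbb R^2$ be the support of $(\log r,\operatorname{logit}m)$, and set
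$$\gamma_v=\sup_{(a,b),(a',b')\in\Sigma}\big|\log B(e^{a-a'},e^{b-b'})\big|.$$

**Theorem 3 (Size of the threshold).**

(a) We have $m\in\mathcal C_\gamma$ exactly when $\gamma\ge\gamma_v$, and
$$\gamma_v/2\le\gamma_c\le\gamma_v.$$
Neither constant can be improved. In particular, $\gamma_c>0$ unless $m$ or $r$ is almost surely constant.

(b) Fix $0<\ell<h<1$ and $R\ge1$, and put $\Theta=h(1-\ell)/\{\ell(1-h)\}$. Cycles are absent in every population with $\ell\le m\le h$ and $\operatorname{ess\,sup}r\le R\operatorname{ess\,inf}r$ if and only if $R\le R^*(\gamma)$. Here $R^*(\gamma)=\infty$ if $\Gamma\ge\sqrt\Theta$, and otherwise
$$R^*(\gamma)=\min\left\{\frac{h+\Gamma(1-h)}{\ell+\Gamma(1-\ell)},\ \frac{1-\ell+\Gamma\ell}{1-h+\Gamma h}\right\}\left(\frac{\Gamma\sqrt\Theta-1}{\sqrt\Theta-\Gamma}\right)^2.\tag{3}$$

(c) Suppose $(m,r)$ takes finitely many values $(m_i,r_i)$, each with positive probability. Then $\gamma\ge\gamma_c$ exactly when there are $s_i\in[0,1]$ such that both matrices
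$$M^+_{ij}=r_i\{\Gamma(1-s_i)m_j-s_i(1-m_j)\},\qquad M^-_{ij}=r_i\{\Gamma s_i(1-m_j)-(1-s_i)m_j\}$$
satisfy $M_{ii}\ge0$ and $M_{ij}+M_{ji}\ge-2\sqrt{M_{ii}M_{jj}}$ for all $i,j$. This is a convex feasibility problem.

The proof is in Appendix A.4. Under pure covariate shift, where the true target law is $m$, there are thus three regimes. For $\gamma<\gamma_c$, cycles occur. For $\gamma_c\le\gamma<\gamma_v$, there are no cycles, but some certified updates increase the true risk. For $\gamma\ge\gamma_v$, every certified update lowers it. In particular, absence of cycles at γ guarantees that all certifications at $2\gamma$ are correct under covariate shift.

### 2.6. Standardizing to the target case mix

Call an update *standardized* if it is certified with $m_Z$ replaced by
$$E_T(m\mid Z)=E_S(rY\mid Z)/E_S(r\mid Z).$$
This is ordinary importance weighting (Shimodaira, 2000).

**Proposition 2 (Standardized updates).** For every $\gamma\ge0$, standardized updates have no cycles. A chain of standardized updates leads from $p$ to $q$ if and only if $E_T\,\psi(p,q,m)<0$.

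The last quantity is the sharp upper endpoint when the sensitivity model is imposed given all of $X$. Chains of standardized comparisons therefore certify exactly what the full-covariate analysis certifies. The proof is in Appendix A.5.

## 3. Numerical Illustration

### 3.1. Tolerance to case-mix differences

Table 1 evaluates (3) on the sensitivity grid of Choi et al.

**Table 1.** Largest factor $R^*(\gamma)$ by which the density ratio may vary while cycles remain impossible

| Range of $m$ | γ = 0 | 0.1 | 0.2 | 0.3 | 0.5 |
|---|---|---|---|---|---|
| [0.2, 0.8] | 1.00 | 1.32 | 1.73 | 2.30 | 4.21 |
| [0.1, 0.9] | 1.00 | 1.19 | 1.41 | 1.67 | 2.38 |

### 3.2. A cycle of three calibrated models

Table 2 describes twelve strata. Each of its first three rows represents three strata, one for each cyclic rotation of the listed predictions.

**Table 2.** A population with three cyclically ordered predictors

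| $(q_0,q_1,q_2)$ | $m$ | Source weight per stratum | Target weight per stratum |
|---|---|---|---|
| Rotations of (0.3, 0.5, 0.7) | 0.2 | 1 | $R$ |
| Rotations of (0.3, 0.5, 0.5) | 0.8 | 1 | 1 |
| Rotations of (0.5, 0.7, 0.7) | 0.8 | 1 | 1 |
| (0.3, 0.3, 0.3) | 0.2 | 4 | 4 |
| (0.5, 0.5, 0.5) | 0.2 | 2 | 2 |
| (0.7, 0.7, 0.7) | 0.8 | 3 | 3 |

Each predictor divides the source into three equal groups and is exactly calibrated. For each pair $(q_i,q_{i+1})$, with indices modulo 3, the value of $m_Z$ is 0.5 at the profiles (0.3, 0.5) and (0.5, 0.7). It is 0.8 at their reversals and 0.2 at (0.7, 0.3). Hence all three comparisons have the same upper endpoint,
$$U_\gamma(q_i,q_{i+1})=\frac{0.8\{R\,g_+(0.2)+g_+(0.8)-(R+1)g_-(0.5)\}}{15+3R}.$$

At $\gamma=0.2$ this is negative once $R\ge1.76$, close to the limit of 1.73 in Table 1. Doubling the relative weight of one sixth of the patients is thus enough to produce $q_0\to q_1\to q_2\to q_0$.

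At $R=6$, the endpoint is $-0.022$ at $\gamma=0.2$ and remains negative at $\gamma=0.5$. Each of the three contradictory conclusions then has a robustness value above the 0.29–0.47 that Choi et al. report for their breast-cancer comparison. The best source-versus-target classifier in this example has an AUC of 0.69, below the 0.73–0.78 in their lung-cancer data. These comparisons indicate scale only; they do not show that their fitted models form a cycle.

## 4. Discussion

Each outcome-free comparison is valid under its own sensitivity assumption. A hospital that reuses one γ for whichever models are proposed makes all these assumptions at once. Below $\gamma_c$ they are contradictory, and Theorems 1 and 2 show that neither strict superiority nor source calibration then limits the resulting drift.

Two safeguards follow. One can choose $\gamma\ge\gamma_v$, so that pure covariate shift is always covered, or one can standardize to the target case mix. For a fixed finite list of models, conditioning every comparison on all their predictions also prevents cycles, because only one sensitivity model is then used.

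The results have limits. They concern population identified sets, although any consistent upper confidence limit certifies a fixed chain with probability tending to one. The predictors in the proofs are constructed for the purpose, and the chains may be long. A restricted family, such as Cox models in specified covariates, may be free of cycles at smaller γ. Finally, $\gamma_v$ and $\gamma_c$ are sensitive to rare covariate patterns and may be infinite. We have not studied their estimation.

## Appendix A. Proofs

Statements about functions hold almost surely, which by (A2) means the same in both populations. We write $E(f;A)=E(f\mathbf 1_A)$ and $\|f\|=E_T|f|$. A *cell* of $(p,q)$ is a non-null level set $A$ of the pair; on it, $m_Z=m_A$.

The maximum defining $\psi$ is attained at $g_-(\mu)$ if $y>x$ and at $g_+(\mu)$ if $y<x$. Also $|\psi(x,y,\mu)|\le2|y-x|$. Since $g_+$ is concave and $g_-$ is convex, every expectation $E$ satisfies
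$$g_-(m)\le s\le g_+(m)\quad\Longrightarrow\quad g_-(Em)\le Es\le g_+(Em).\tag{4}$$
"By symmetry" refers to replacing the outcome, outcome laws and predictions by one minus themselves.

### A.1. Proof of Proposition 1, and two tools

*1 implies 2.* Suppose $E_T(s\mid Z)>g_+(m_Z)$ with positive probability. For some rational $c\in(0,1)$, the set $A=\{m_Z<c,\ E_T(s\mid Z)>g_+(c)\}$ is non-null, and it violates (2). The lower inequality follows by symmetry. The same argument with $Z=X$ shows that
$$s\in\mathcal C_\gamma\quad\Longrightarrow\quad g_-(m)\le s\le g_+(m).\tag{5}$$

*2 implies 3.* Under (1), $\Delta_s(p,q)\le U_\gamma(p,q)$.

*3 implies 1.* Suppose (2) fails, say $E_T(s\mid A)>g_+(m_A)$. Choose $g_+(m_A)<y<x<E_T(s\mid A)$. Let $(p,q)=(x,y)$ on $A$ and $p=q=1/2$ elsewhere. Then $p\to q$, but $\Delta_s(p,q)>0$.

The set of all outcome laws is weakly compact in $L^2(P_T)$, and each constraint in (2) is weakly closed. The sets $\mathcal C_\gamma$ are therefore compact. They increase with γ and satisfy $\mathcal C_\gamma=\bigcap_{\gamma'>\gamma}\mathcal C_{\gamma'}$, so a finite infimum $\gamma_c$ is attained. ∎

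**Lemma 1 (Duality).** Let $f$ be measurable and finite-valued, and let $c$ be a real number below $\inf_{s\in\mathcal C_\gamma}E_T(fs)$, where $\inf\varnothing=\infty$. There are finitely many non-null sets $A_j,B_k$ and positive numbers $\alpha_j,\beta_k$ such that
$$f=\sum_j\alpha_j\mathbf 1_{A_j}-\sum_k\beta_k\mathbf 1_{B_k},$$
$$\sum_j\alpha_jP_T(A_j)g_-(m_{A_j})-\sum_k\beta_kP_T(B_k)g_+(m_{B_k})>c.$$

*Proof.* No outcome law satisfies both (2) and $E_T(fs)\le c$. By weak compactness, this remains true when (2) is imposed on only finitely many suitable sets. Enlarge this family to all non-null sets of a finite algebra for which $f$ is measurable.

Now minimize $E_T(fs)$ over real functions $s$ measurable for this algebra, subject to these constraints. The constraints on the atoms force $0\le s\le1$. The value of this linear program therefore exceeds $c$, and is $+\infty$ if the program is infeasible. Its dual maximizes the left side of the stated inequality over representations of $f$. The dual is feasible, because $f$ is a linear combination of indicators of atoms. Linear programming duality gives the claim. ∎

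**Copies.** Put $\nu(A)=(P_S(A),P_T(A),E_S(m;A))$. Lyapunov's (1940) theorem states that an atomless finite-dimensional vector measure has convex range. Hence any set $A$ can be cut into finitely many parts with ν-values $\theta_i\nu(A)$, for any $\theta_i\ge0$ summing to one.

Fix a finite partition into non-null sets, called *types*, and let $A$ be a union of types. A *θ-copy* of $A$ is a set $A'\subset A$ with $\nu(A'\cap I)=\theta\nu(I)$ for each type $I\subset A$. For $\theta>0$,
$$P_T(A')=\theta P_T(A),\qquad m_{A'}=m_A.$$
A copy can be cut into smaller copies of prescribed sizes. Disjoint unions and nested differences of copies of a type are again copies.

### A.2. Proof of Theorem 1 (Cycles)

If $s\in\mathcal C_\gamma$, each certified update strictly lowers the Brier risk under $s$, so there is no cycle. Suppose now that $\mathcal C_\gamma$ is empty.

**Step 1. A set with two incompatible partitions.** Apply Lemma 1 with $f=0$ and $c=0$, and write $\omega=\sum_j\alpha_j\mathbf 1_{A_j}=\sum_k\beta_k\mathbf 1_{B_k}$. Take any types for which all these sets are unions of types.

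For small $\theta>0$, call $F$ a *block* if it meets each type $I$ in a $\theta\omega(I)$-copy of $I$. A block can be partitioned into $\theta\alpha_j$-copies $A_j'$ of the $A_j$. It can also be partitioned into $\theta\beta_k$-copies $B_k'$ of the $B_k$. By Lemma 1,
$$G:=\sum_jP_T(A_j')g_-(m_{A_j'})-\sum_kP_T(B_k')g_+(m_{B_k'})>0.\tag{6}$$
For sufficiently small θ, any given ε-copy of the whole space contains any prescribed number of disjoint blocks.

**Step 2. A calibrated cycle on a small set.** Let $p,q,\varepsilon$ be as in (b). The function $m$ is not constant, since otherwise $m\in\mathcal C_\gamma$. Choose $v<v'$ and $d>0$ such that $v$ is not a value of $p$ or $q$, and both
$$H^-=\{m\le v-d\},\qquad H^+=\{m\ge v'+2d\}$$
are non-null. Choose the types so that $p$, $q$ and $\mathbf 1_{H^\pm}$ are also constant on each type. Let $\Omega_0$ be an ε-copy of the whole space. Take disjoint blocks $F_0,F_1,F_2\subset\Omega_0$, with union $F_*$. Fix θ so small that
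$$P_S\{(\Omega_0\cap H^\pm)\setminus F_*\}>P_S(F_*)/d.\tag{7}$$

On each block define three patterns:
$$\pi_0=v,\qquad \pi_1=v'+j\eta\ \text{ on }A_j',\qquad \pi_2=v'+k\eta\ \text{ on }B_k'.$$
Here $\eta>0$ is small enough that all values are at most $v'+d$. Set $w_i=\pi_{i+n}$ on $F_n$, with indices modulo 3.

For each value $y$ used, the residual $e_y=E_S(m-y;F_*\cap\{w_i=y\})$ does not depend on $i$. This is because each $w_i$ uses each pattern once, and corresponding parts of the blocks have equal ν-values. Also $\sum_y|e_y|\le P_S(F_*)$, and $\pm(m-y)\ge d$ on $H^\pm$. By (7) and atomlessness, there are disjoint sets $H_y\subset\Omega_0\setminus F_*$ with $E_S(m-y;H_y)=-e_y$.

Let all three $w_i$ equal $y$ on $H_y$. On the remainder of $\Omega_0$, let them equal the source mean of $m$ over that remainder. Each $w_i$ is now calibrated within $\Omega_0$.

Extend the $w_i$ outside $\Omega_0$ in any way that avoids the value $v$, and consider the pair $(w_i,w_{i+1})$.

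- On the block with patterns $(\pi_0,\pi_1)$, the sets $A_j'$ are cells.
- On the block with patterns $(\pi_2,\pi_0)$, the sets $B_k'$ are cells.
- On the third block, the predictions differ by $O(\eta)$.
- On the rest of $\Omega_0$, they agree.

The contribution of $\Omega_0$ to $U_\gamma$ is therefore $-2(v'-v)G+O(\eta)$, uniformly over such extensions. Fix η so that this contribution is at most $-(v'-v)G$.

**Step 3. Parts (a) and (b).** Cut the complement of $\Omega_0$ into $N\ge3$ equal copies $\Omega_1,\dots,\Omega_N$ of the whole space. For $0\le n\le N$, let $u_n$ equal $w_n$ on $\Omega_0$, equal $q$ on $\Omega_1\cup\dots\cup\Omega_n$, and equal $p$ elsewhere.

Both $p$ and $q$ are calibrated within every copy of the whole space, so each $u_n$ is calibrated. Moreover,
$$U_\gamma(u_{n-1},u_n)\le-(v'-v)G+2/N,$$
which is negative for large $N$. This proves (b). Taking $p=q=E_Sm$ gives $u_3=u_0$ and proves (a).

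**Step 4. Part (c).** Take disjoint blocks $F_1,\dots,F_{K-1}$. Choose $c\in(0,1)$ so that $cP_T(F_1)$ lies strictly between the two sums in (6). All predictors equal $c$ outside the blocks. On $F_n$, let $q_i=c$ for $i\le n$. For $i>n$, let
$$q_i=\begin{cases}c+\eta^n+j\eta^K\ \text{ on }A_j',&\text{if the edge points from }n\text{ to }i,\\ c+\eta^n+k\eta^K\ \text{ on }B_k',&\text{if it points from }i\text{ to }n.\end{cases}$$

For $n<i$, the predictors $q_n$ and $q_i$ differ by $O(\eta^{n+1})$ outside $F_n$. For small η, the indicated parts of $F_n$ are cells of the pair. In the two cases, respectively,
$$U_\gamma(q_n,q_i)=2\eta^n\sum_jP_T(A_j')\{c-g_-(m_{A_j'})\}+O(\eta^{n+1}),$$
$$U_\gamma(q_i,q_n)=2\eta^n\sum_kP_T(B_k')\{g_+(m_{B_k'})-c\}+O(\eta^{n+1}).$$
Each is negative for small η, and the reverse update is then not certified. ∎

### A.3. Proof of Theorem 2 (Reachable predictors)

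**Step 1. Necessity.** If (i) fails, then $g_-(p)\le m\le g_+(p)$. For any predictor $u$, the same bounds hold for $m_Z$ with $Z=(p,u)$. Thus $\sigma=p$ is admissible in ψ, and $U_\gamma(p,u)\ge E_T(u-p)^2\ge0$.

If (ii) fails, then $g_-\{(1+q)/2\}\le m\le g_+(q/2)$. The same bounds hold for $m_Z$ with $Z=(u,q)$. The admissible interval then contains $[q/2,(1+q)/2]$, and hence $\sigma=(u+q)/2$. This gives $U_\gamma(u,q)\ge0$.

For (iii), we may assume $\mathcal C_\gamma\ne\varnothing$. For a pair $Z=(u,u')$, let $s^*$ equal $g_-(m_Z)$ where $u'>u$, and $g_+(m_Z)$ elsewhere. The function $f_t=\mathbf 1(u'>t)-\mathbf 1(u>t)$ is $Z$-measurable and, where nonzero, has the sign of $u'-u$. By Proposition 1,
$$E_T\{f_t(t-s)\}\le E_T\{f_t(t-s^*)\}\quad\text{for all }s\in\mathcal C_\gamma.$$
Integrating gives $D_\gamma(u,u')\le U_\gamma(u,u')$. A supremum of sums is at most the sum of the suprema, so $D_\gamma$ is subadditive along a chain. This proves (iii).

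When $\mathcal C_\gamma\neq\varnothing$, the integrand defining $D_\gamma$ is bounded and right-continuous, and $|t-s|\le1$ gives
$$|D_\gamma(p,q)-D_\gamma(p',q')|\le2\|p-p'\|+2\|q-q'\|.\tag{8}$$

**Step 2. First and last updates that tolerate perturbation.** Small changes to a predictor can change $m_Z$ substantially, so this step requires an argument.

*Claim.* Under (i), there are predictors $p^\circ$ arbitrarily close to $p$ in $\|\cdot\|$ such that $p\to u$ for every $u$ in a neighborhood of $p^\circ$. Under (ii), there are predictors $q^\circ$ arbitrarily close to $q$ such that $u\to q$ for every $u$ in a neighborhood of $q^\circ$.

Under (i), assume by symmetry that $p>g_+(m)$ with positive probability. Choose constants $\mu\in(0,1)$ and $c>0$, and an arbitrarily small non-null set $H$ on which $m\le\mu$ and $p\ge g_+(\mu)+c$. Let $p^\circ=g_+(\mu)$ on $H$ and $p^\circ=p$ elsewhere. Put $(a,b)=(p,p^\circ)$.

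Under (ii), assume by symmetry that $q+1>2g_+(m)$ with positive probability. Choose $\mu,v\in(0,1)$, $c>0$, and an arbitrarily small non-null set $H$ on which $m\le\mu$, $v\ge q+c$ and $q+v>2g_+(\mu)$. Let $q^\circ=v$ on $H$ and $q^\circ=q$ elsewhere. Put $(a,b)=(q^\circ,q)$.

In both cases $a=b$ off $H$. On $H$ we have $a-b\ge c$, $m\le\mu$ and $\psi(a,b,\mu)<0$.

Let $Z_n=(a_n,b_n)$ be any pairs of predictors converging to $(a,b)$ in $\|\cdot\|$. The set $H_n=\{a_n-b_n>c/2\}$ is $Z_n$-measurable, and $\mathbf 1_{H_n}\to\mathbf 1_H$ in probability. By conditional Jensen's inequality,
$$E_S\{(m_{Z_n}-\mu)_+;H_n\}\le E_S\{(m-\mu)_+;H_n\}\le P_S(H_n\setminus H)\to0.$$
The corresponding target expectation also tends to zero, by boundedness and (A2).

On $H_n$, the function $\psi(a_n,b_n,\cdot)$ is increasing and $2\Gamma$-Lipschitz, so
$$\psi(a_n,b_n,m_{Z_n})\le\psi(a_n,b_n,\mu)+2\Gamma(m_{Z_n}-\mu)_+.$$
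The complement of $H_n$ contributes at most $2E_T(|a_n-b_n|;H_n^c)$, which tends to zero. Therefore
$$\limsup_nU_\gamma(a_n,b_n)\le E_T\{\psi(a,b,\mu);H\}<0.$$
This proves the claim. Together with Step 1, it also proves the last two assertions of the theorem.

Now assume (i)–(iii). By (8), or trivially if $\mathcal C_\gamma$ is empty, we can choose $p^\circ,q^\circ$ and then finite-valued predictors $a,b$ in the interiors of their respective neighborhoods, with $D_\gamma(a,b)<0$. It remains to construct a chain that begins arbitrarily close to $a$ and ends arbitrarily close to $b$.

**Step 3. A list of moves with negative total cost.** Let $v_0<\dots<v_L$, with $L\ge1$, be a grid in $(0,1)$ containing all values of $a$ and $b$. Put $t_l=(v_{l-1}+v_l)/2$ and $f_l=\mathbf 1(b\ge v_l)-\mathbf 1(a\ge v_l)$. Then
$$D_\gamma(a,b)=\sum_{l=1}^L2(v_l-v_{l-1})\Big\{t_lE_Tf_l-\inf_{s\in\mathcal C_\gamma}E_T(f_ls)\Big\}.$$
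Choose real numbers $c_l$ below these infima such that the sum remains negative when the infima are replaced by the $c_l$. Apply Lemma 1 to each $(f_l,c_l)$.

Read each positive term of the resulting representation as a move of its set from $v_{l-1}$ to $v_l$. Read each negative term as a move from $v_l$ to $v_{l-1}$. Number all moves $j=1,\dots,J$, and let move $j$ have set $A_j$, weight $\alpha_j>0$, origin $x_j$ and destination $y_j$. The inequalities of Lemma 1 give
$$W:=\sum_j\alpha_jP_T(A_j)\,\psi(x_j,y_j,m_{A_j})<0.\tag{9}$$
Differencing the representations of successive $f_l$, with $f_0=f_{L+1}=0$, gives, for every grid value $v$,
$$\sum_j\alpha_j\mathbf 1_{A_j}\{\mathbf 1(y_j=v)-\mathbf 1(x_j=v)\}=\mathbf 1(b=v)-\mathbf 1(a=v).\tag{10}$$

**Step 4. Carrying out the moves in small rounds.** Take the types generated by $a$, $b$ and the $A_j$. Fix $\eta\in(0,1)$ and an integer $N$ with
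$$\frac2N\sum_j\alpha_j\le\frac{\eta}{L+1}.\tag{11}$$
We construct grid-valued predictors $z_0,\dots,z_N$ such that, for every type $I$ and grid value $v$, the set $I\cap\{z_n=v\}$ is a copy of $I$ of size
$$\frac\eta{L+1}+(1-\eta)\Big\{\Big(1-\frac nN\Big)\mathbf 1(a=v)+\frac nN\mathbf 1(b=v)\Big\},\tag{12}$$
where $a$ and $b$ are evaluated on $I$. The first term keeps a reserve of every type at every prediction level.

Lyapunov's theorem supplies $z_0$. In round $n$, choose for each $j$ a $(1-\eta)\alpha_j/N$-copy $A_{nj}$ of $A_j$ inside $\{z_{n-1}=x_j\}$. Choose these sets disjoint from one another and from those used in round $n-1$. This is possible because, by (11), two rounds together use no more of any type than the reserve available at each level.

Set $z_n=y_j$ on $A_{nj}$ and $z_n=z_{n-1}$ elsewhere. Equation (10) shows that (12) is maintained.

Finally, put $u_0=z_0$ and $u_n=z_n+\sum_jj\varepsilon\mathbf 1_{A_{nj}}$. For small $\varepsilon>0$, the values $y_j+j\varepsilon$ are distinct, lie in $(0,1)$ and are off the grid. Each $A_{nj}$ is then a cell of $(u_{n-1},u_n)$, with profile $(x_j,y_j+j\varepsilon)$. Elsewhere $|u_n-u_{n-1}|\le J\varepsilon$. Hence
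$$U_\gamma(u_{n-1},u_n)\le\frac{1-\eta}N\sum_j\alpha_jP_T(A_j)\,\psi(x_j,y_j+j\varepsilon,m_{A_j})+2J\varepsilon.$$
As $\varepsilon\to0$, the right side tends to $(1-\eta)W/N$, which is negative by (9). So $u_0\to\dots\to u_N$ is a chain for small ε.

By (12), $\|u_0-a\|\le\eta$ and $\|u_N-b\|\le\eta+J\varepsilon$. For small η and ε, Step 2 gives $p\to u_0$ and $u_N\to q$. ∎

### A.4. Proof of Theorem 3 (Size of the threshold)

**Step 1. Reduction to two strata.** Consider finitely many triples $(m_i,r_i,s_i)$ and a probability vector λ. When $\sum_i\lambda_im_i$ is fixed, λ ranges over a polytope whose vertices have at most two nonzero coordinates. The ratio $\sum_i\lambda_ir_is_i/\sum_i\lambda_ir_i$ attains its extremes at vertices. Consequently,
$$g_-\Big(\sum_i\lambda_im_i\Big)\le\frac{\sum_i\lambda_ir_is_i}{\sum_i\lambda_ir_i}\le g_+\Big(\sum_i\lambda_im_i\Big)\tag{13}$$
holds for all λ if it holds for those supported on at most two points.

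We also recall the calculation behind $B$. Take two strata with $s_i=m_i$, with $r_1/r_2=R$, and with survival odds in ratio Θ. Put $t=\lambda_1(1-m_1)/\{\lambda_2(1-m_2)\}$. The pooled target odds divided by the pooled source odds equal
$$\frac{(1+R\Theta t)(1+t)}{(1+Rt)(1+\Theta t)}=\frac{y+R\Theta+1}{y+R+\Theta},\qquad y=t^{-1}+R\Theta t\ge2\sqrt{R\Theta}.\tag{14}$$
This ratio lies between 1 and $B(R,\Theta)$, and it attains the latter.

**Step 2. The inequalities in (a).** For any non-null $A$, the vector $E_S\{(m,r,rm)\mid A\}$ is a finite convex combination of values of $(m,r,rm)$ at points of Σ. Indeed, the mean of an integrable random vector lies in the convex hull of any set that carries its law. Step 1 therefore gives
$$|\operatorname{logit}E_T(m\mid A)-\operatorname{logit}m_A|\le\gamma_v.$$
Conversely, any mixture of two points of Σ can be approximated by sets $A$, using small neighborhoods of the points and (A1). Thus $m\in\mathcal C_\gamma$ exactly when $\gamma\ge\gamma_v$, and in particular $\gamma_c\le\gamma_v$.

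Now let $s\in\mathcal C_\gamma$. By (4) and (5), the logits of $E_T(m\mid A)$ and $E_T(s\mid A)$ differ by at most γ. By (2), so do those of $E_T(s\mid A)$ and $m_A$. Hence $m\in\mathcal C_{2\gamma}$, and $\gamma_v\le2\gamma_c$.

Finally, $B(R,\Theta)=1$ only if $R=1$ or $\Theta=1$. If $\gamma_v=0$, any two points of Σ share a coordinate. This forces Σ to lie on one horizontal or vertical line, so $m$ or $r$ is constant.

**Step 3. Part (b).** The case $R=1$ is immediate. Otherwise rescale $r$ into $[1,R]$, which does not change conditional target means. At the four corners of the rectangle of values $(m,r)$, assign
$$s=g_-(m)\ \text{ at }(h,R),(\ell,1),\qquad s=g_+(m)\ \text{ at }(h,1),(\ell,R).$$
We check (13) for pairs of corners. It is immediate when the corners share $m$, and it follows from (4) when they share $r$.

For the diagonal joining $(h,R)$ and $(\ell,1)$, write $d(u)=u+\Gamma(1-u)$. Then $g_-(u)=u/d(u)$ and $1-g_-(u)=\Gamma(1-u)/d(u)$. The pooled odds ratio is therefore $\Gamma^{-1}$ times (14), with $R$ replaced by $R'=R\,d(\ell)/d(h)\ge1$.

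The lower inequality in (13) thus always holds on this diagonal. The upper inequality holds for all mixtures exactly when $B(R',\Theta)\le\Gamma^2$, that is, when
$$\sqrt{R'}\,(\sqrt\Theta-\Gamma)\le\Gamma\sqrt\Theta-1.$$
This is automatic for $\Gamma\ge\sqrt\Theta$, and otherwise gives the first term of (3). By symmetry, the other diagonal gives the second term.

Suppose $R\le R^*(\gamma)$, so that (13) holds for all mixtures of corners. Write $(m(x),r(x))$ as the mixture of corners with bilinear interpolation weights $\lambda_i(x)$, and put
$$s(x)=\sum_i\lambda_i(x)r_is_i/r(x).$$
Applying (13) with weights $E_S(\lambda_i\mid A)$ gives (2). Thus $\mathcal C_\gamma\ne\varnothing$, and there is no cycle.

Suppose instead that $R>R^*(\gamma)$, and say that the first diagonal fails. In any population giving positive probability to both of its corners, (A1) supplies a set $A$ with $E_T\{g_-(m)\mid A\}>g_+(m_A)$. By (5), $\mathcal C_\gamma$ is empty, and Theorem 1 gives a cycle.

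**Step 4. Optimality of the constants in (a).** Take a population supported on all four corners, with $R>1$. Then $\gamma_v=\log B(R,\Theta)$. By Step 3, $\gamma\ge\gamma_c$ exactly when $R\le R^*(\gamma)$.

As $(\ell,h)\to(0,1)$, we have $R^*(\gamma)\to e^\gamma$ and $\gamma_v\to\log R$, so $\gamma_c/\gamma_v\to1$.

As $h\to0$ with Θ fixed, the minimum in (3) tends to one. The limiting condition is $B(R,\Theta)\le e^{2\gamma}$, so $\gamma_c/\gamma_v\to1/2$.

**Step 5. Part (c).** Numbers $s_i$ satisfying (13) for all λ define a common law. Conversely, given a common law $s$, let $s_i$ be its mean in stratum $i$. By Lyapunov's theorem, each stratum has subsets of any smaller probability on which $s$ has the same mean. Applying (2) to unions of such subsets gives (13) for all λ.

After cross-multiplication, (13) reads $\lambda^\top M^\pm\lambda\ge0$. By Step 1, it suffices to check nonnegative λ supported on two coordinates, which gives the stated inequalities. These define a convex set, because the entries of $M^\pm$ are affine in $(s_i)$ and the geometric mean is concave. ∎

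### A.5. Proof of Proposition 2 (Standardized updates)

Standardized updates are the certified updates for the population in which $P_S$ is replaced by $P_T$. By (4) and (5), the common laws of that population are exactly the functions between $g_-(m)$ and $g_+(m)$. There are therefore no cycles.

The law equal to $g_-(m)$ on $\{q>p\}$ and to $g_+(m)$ elsewhere attains the supremum in $D_\gamma$ at every $t$. Hence $D_\gamma(p,q)=E_T\,\psi(p,q,m)$.

If this quantity is negative, conditions (i) and (ii) of Theorem 2 hold automatically. Were either to fail, $\sigma=p$ or $\sigma=(p+q)/2$, respectively, would be admissible almost surely, giving $\psi(p,q,m)\ge0$. Theorem 2 completes the proof. ∎
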